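# Speedups of preflow algorithms by pushes on neutral arcs

Claude

*Autonomous unpublished manuscript*

## Abstract

An arc is *neutral* if its two ends have the same distance label. Hochbaum and Orlin conjectured that the freedom to send flow on such arcs makes the pseudoflow algorithm faster than the preflow-push algorithm. We show that this freedom, once extended to merger arcs, gives polynomial speedups in the worst case.

We present a deterministic preflow algorithm that uses ordinary distance labels, mergers and local relabels, and that computes neither shortest paths nor blocking flows. For integer data with total supply $B$, it solves the maximum preflow and minimum cut problems in $O(\min\{m^{1/2},n^{2/3}\}\,m\log^2 n\log B)$ time. To our knowledge, it is the first algorithm of this kind that is polynomially faster than $O(nm)$ on polynomially bounded data. Its bound matches that of Goldberg and Rao up to logarithmic factors. Unlike the pseudoflow algorithm, it does not keep the preflow basic.

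For basic preflows, we prove that the pseudoflow algorithm with neutral merger arcs can go from its initial basis to an optimum in at most $m+n-1$ mergers. These mergers are selected with $O(m)$ maximum flow computations. Finally, we prove $\Omega(nm)$ lower bounds on relabeling work for algorithms that push on admissible arcs only and that either start from exact labels, or move flow in small portions and raise labels by unit steps.

**Keywords:** Maximum flow, minimum cut, pseudoflow algorithm, preflow-push algorithm, neutral arcs, dynamic trees.

## 1 Introduction

In the *maximum preflow problem* we are given a directed graph with $n$ nodes and $m$ capacitated arcs, a sink $t$, and a nonnegative supply at every other node. The goal is to bring as much of the supply as possible to $t$. One instance of this problem gives a minimum $s$-$t$ cut, and two instances give a maximum $s$-$t$ flow [10].

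Two standard methods solve the problem by moving excess under the guidance of distance labels. The preflow-push algorithm of Goldberg and Tarjan [7] runs in $O(nm\log(n^2/m))$ time with dynamic trees. Its refinements, such as those of King et al. [12] and of Orlin and Gong [14], improve the logarithmic factor. The pseudoflow algorithm of Hochbaum [9] runs in $O(nm\log n)$ time, and Hochbaum and Orlin [10] lowered this to $O(nm\log(n^2/m))$.

Polynomial improvements on $O(nm)$ have come from other methods. Let
$$\Lambda=\min\{m^{1/2},\,n^{2/3}\}.$$
For integer capacities at most $U$, Goldberg and Rao [6] obtained $O(\Lambda m\log(n^2/m)\log U)$ time. They repeatedly compute shortest paths under 0–1 arc lengths and a blocking flow in a contracted graph. For polynomially bounded integer data, Chen et al. [3] obtained $m^{1+o(1)}$ time with an interior point method, and a recent preprint reports near-linear time [13]. Bernstein et al. [1] obtained $n^{2+o(1)}\log U$ time with a weighted push-relabel procedure, which maintains a flow and takes its arc lengths from an expander hierarchy.

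Chandran and Hochbaum [2] found the pseudoflow algorithm to be faster in practice than the preflow-push algorithm. Hochbaum and Orlin [10, Section 3.3] pointed out that, push by push, the two algorithms differ in one respect. The preflow-push algorithm sends flow only to a node of lower label, whereas the pseudoflow algorithm also sends flow on neutral arcs of its forest. They conjectured that this freedom produces a speedup. The worst-case bounds that they proved are, however, the same as those in [7].

We show here that neutral arcs give a polynomial speedup when they may also serve as merger arcs. There are three results.

1. We give a deterministic preflow algorithm, the *NA algorithm* (for neutral arcs), that runs in $O(\Lambda m\log^2 n\log B)$ time on integer data with total supply $B\ge 2$. Its labels satisfy the distance conditions of [10] and never exceed $\lceil\Lambda\rceil$. It departs from the pseudoflow algorithm in releasing supply in small portions, in restarting the labels $O(\log B)$ times, and in using a forest that need not be a basis. It also periodically computes the strong components of the arcs of large residual capacity.

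2. If neutral merger arcs are the only change made to the pseudoflow algorithm, then at most $m+n-1$ mergers lead from the initial basis to a maximum preflow, for arbitrary real data. Some networks require $m$ mergers. The bound in [9, 10] is $O(nm)$. Our selection rule uses $O(m)$ maximum flow computations, so this result bounds iterations and not running time.

3. An algorithm that pushes on admissible arcs only, and never lowers a label, needs $\Omega(nm)$ relabeling work in the worst case if it starts from exact distance labels. The same holds if it starts from labels at most 1, raises them by unit steps, and keeps only a small part of the supply in transit. Both bounds hold for every selection rule.

These results do not give a new fastest maximum flow algorithm, and they do not improve the bound for the unmodified pseudoflow algorithm. The conjecture of [10] is informal and was prompted by experiments. What we prove is a worst-case counterpart of it.

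The NA algorithm borrows from Goldberg and Rao [6] the ideas of giving length zero to arcs of large capacity, of crossing a strong component with an in-tree and an out-tree (see also [8]), and of halving a bound on the remaining flow. The count of arcs between consecutive levels is as in Even and Tarjan [5], and detaching the children of a relabeled node is as in [7]. The new part is making these ideas work when labels are raised locally and excess may be turned back. For this we limit the excess in transit, and we reclassify the arcs at times chosen by an exponential potential function, in the manner of a pessimistic estimator [15].

Section 2 contains definitions and preliminaries. In Section 3 we describe the NA algorithm, and in Section 4 we prove its correctness and complexity. Section 5 gives the linear bound on mergers, and Section 6 gives the lower bounds.

## 2 Definitions and preliminaries

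We mostly follow the notation of [10]. Let $G=(V,A)$ have sink $t$, supplies $b(i)\ge0$ for $i\ne t$, and finite capacities $u_{ij}>0$. Let $B=\sum_i b(i)$. We assume that no arc leaves $t$, that no two arcs join the same two nodes, and that every node has a path to $t$. Thus $n-1\le m\le n^2/2$. The number of arcs incident with $i$ is $\deg(i)$.

A *preflow* is a vector $\mathbf x$ with $0\le x_{ij}\le u_{ij}$ for which the *excess*
$$e(i)=b(i)+\sum_{(j,i)\in A}x_{ji}-\sum_{(i,j)\in A}x_{ij}$$
is nonnegative at every $i\neq t$. Its *value* $v(\mathbf x)$ is the flow into $t$. Its *gap* is the maximum value of a preflow minus $v(\mathbf x)$.

Each arc $(i,j)\in A$ gives two ordered *pairs*, with residual capacities $r(i,j)=u_{ij}-x_{ij}$ and $r(j,i)=x_{ij}$. A pair of positive residual capacity is a *residual arc*. The operation $\mathsf{Push}(i,j)$ sends $\min\{e(i),r(i,j)\}$ units from $i$ to $j$. It is *saturating* if it makes $r(i,j)$ zero.

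A *$t$-cut* is a partition $(S,\bar S)$ of $V$ with $t\in\bar S$. Its *preflow capacity* $\mathrm{cap}(S)$ is the capacity of the arcs from $S$ to $\bar S$ plus the supply in $\bar S$. Summing the excesses in $\bar S$ gives
$$\mathrm{cap}(S)-v(\mathbf x)=\sum_{i\in S,\;j\in\bar S}r(i,j)+\sum_{i\in\bar S\setminus\{t\}}e(i).\tag{1}$$
The maximum value of a preflow equals the minimum preflow capacity of a $t$-cut [10, Theorem 2.1]. Hence the right side of (1) is an upper bound on the gap.

In a rooted forest $T$, the parent of $i$ is $p(i)$, and the components are called *branches*. Integer labels $d(i)\geq 0$ satisfy the *distance conditions* if

(i) $d(t)=0$;

(ii) $d(i)\le d(j)+1$ for every residual arc $(i,j)$;

(iii) $d(i)\ge d(p(i))$ for every nonroot node $i$.

A pair $(i,j)$ is *downhill* if $d(i)>d(j)$, and *neutral* if $d(i)=d(j)$. In [10] the latter term is used for arcs of $T$ only. A downhill residual arc is *admissible*.

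We use two published tools.

**Dynamic trees** (Sleator and Tarjan [16]; see also [10, Section 5]). A rooted forest with a value on each arc can be maintained in $O(\log n)$ amortized time per operation. The operations are link, cut, reading a value, adding a constant to the values on the path from a node to its root, and finding the first arc on that path whose value is at most a given number.

**Flow rounding** (Kang and Payor [11]). Given a circulation and arc costs, one can find in $O(m\log n)$ time an integral circulation of no greater cost in which each arc flow is rounded up or down to an adjacent integer. Integral arc flows are unchanged.

## 3 A preflow algorithm with neutral mergers – the NA algorithm

The algorithm consists of *stages*. A stage is given a preflow whose gap is at most $F$, and it returns a preflow whose gap is at most $F/2$. Its parameters are
$$H=\lceil\Lambda\rceil,\qquad \kappa=18+6\lceil\log_2 n\rceil,\qquad K=32m,\qquad \Delta=\frac{F}{2\kappa H},\qquad \delta=\frac{\Delta}{2K}.$$

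A stage starts with all labels zero and ends when all remaining excess lies at label $H$. Some two consecutive levels are then joined by at most $\Lambda$ residual arcs. It therefore suffices to keep the residual capacity of every admissible arc at most $\kappa\Delta$. Arcs of larger capacity must carry their flow while they are neutral.

### 3.1 Wide arcs, clusters and eligible arcs

From time to time the algorithm calls the following procedure.

```
procedure Update
begin
   W := { (i,j) : i ≠ t, r(i,j) ≥ Δ and d(i) ≤ d(j) };
   find the strong components of (V,W);            {the clusters}
   for (each cluster C) do
      choose a node of C as its center;
      choose a spanning out-tree and a spanning in-tree of C,
         both rooted at the center and made of arcs of W;
   end for
   mark every node open;  T := ∅;
end
```

The arcs of $W$ are called *wide*. The interval from one update to the next, or to the end of the stage, is an *epoch*. The set $W$, the clusters and their trees stay fixed during an epoch. No wide arc is downhill, so all nodes of a cluster have the same label. The sink is a cluster by itself.

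An arc $(i,j)$ is an *exit* of $i$ if it is admissible, or if it is wide and neutral and leaves the cluster of $i$. Each node is *open* or *closed*. The arcs on which a node may merge are called *eligible*, and are defined as follows.

- If $i$ is open, its eligible arcs are its exits and its out-tree arcs to open nodes.
- If $i$ is closed, its only eligible arc is its in-tree arc.

Thus excess descends the out-tree in search of an exit, and returns toward the center along the in-tree. A center is never closed.

### 3.2 Loads and the timing of updates

Excess that is turned back could circulate and saturate wide arcs without ever reaching $t$. To limit this, the excess of each node is divided into a *reserve*, which stays in place, and a *load*, which moves. The total load is at most $\delta$. Load that reaches $t$ is absorbed.

There is a second difficulty. A pair can gain residual capacity while it is neutral and be downhill again by the next update. If this happens in many epochs, its capacity becomes large although it is never classified as wide. Goldberg and Rao control the corresponding effect with their *special arcs*, using the fact that their labels are fixed between two classifications. Our labels change within an epoch, so we control the effect by choosing when to update.

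When a relabel makes a pair $(i,j)$ downhill, we store its current residual capacity as its *record* $\rho(i,j)$. Let $\varphi$ be the function with $\varphi(k\Delta)=2^k$ for $k=0,1,2,\dots$ that is linear between these points. Define
$$\Psi=\sum_{(i,j)\text{ downhill}}\varphi(\rho(i,j)).$$
For $y\ge0$ and $0\le y'\le\Delta$ we have
$$\varphi(y)\ge 2^{y/\Delta},\qquad \varphi(y+y')\le\Big(1+\frac{2y'}{\Delta}\Big)\varphi(y).\tag{2}$$
The first inequality follows from convexity. The second holds because the slope of $\varphi$ on $[y,y+\Delta]$ is at most $2\cdot 2^{\lfloor y/\Delta\rfloor}/\Delta\le2\varphi(y)/\Delta$.

The algorithm keeps a counter $c$ of *credits*. Each call to the next procedure, referred to as a *move*, earns one credit. An update costs $8m$ credits, and it is made as soon as it would leave at least $\Psi$ credits.

```
procedure Move(i)
begin
   while (i is not a root) do
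      j := p(i);
      send min{load(i), r(i,j)} units of load from i to j;
      if (r(i,j) = 0) then delete (i,j) from T;     {split}
      i := j;
   end while
   c := c + 1;
   if (c ≥ Ψ + 8m) then
      c := c − 8m;  Update;
   end if
end
```

The loop is the operation *PushPath* of [10], applied to the load.

### 3.3 The algorithm

```
procedure Stage(F)
begin
   set all labels to 0;  declare all excess to be reserve;
   c := 0;  Update;
   while (some node i ≠ t has e(i) > 0 and d(i) < H) do
      if (no node has load) then                    {release}
         select such a node i;
         turn min{δ, e(i)} units of its reserve into load;
         Move(i);
      else
         select a node i with positive load;        {i is a root}
         if (i has an eligible arc (i,j)) then      {merge}
            p(i) := j;  Move(i);
         else if (i is not a center) then           {close}
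            mark i closed;
            delete from T the out-tree arc entering i, if it is in T;
         else                                       {relabel}
            let C be the cluster of i;
            delete from T every arc with an end in C;
            add 1 to the label of every node of C and mark it open;
            bring the records and Ψ up to date;
            if (d(i) = H) then turn all load in C into reserve;
         end if
      end if
   end while
end
```

```
Algorithm NA
begin
   x := 0;  F := the least power of 2 that is at least B;
   while (F ≥ 1) do
      Stage(F);  F := F/2;
   end while
   round x to an integral preflow of no smaller value;
end
```

## 4 Correctness and complexity of the NA algorithm

**Theorem 4.1** *For integer supplies and capacities with total supply $B\ge2$, the NA algorithm finds a maximum preflow and a minimum $t$-cut in $O(\Lambda m\log^2 n\log B)$ time.*

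We first analyze a single stage that starts with gap at most $F$. A *period* of node $i$ is a maximal interval with no update and no relabel of $i$.

### 4.1 Invariants and the length of an epoch

**Lemma 4.1** *As long as no epoch has had more than $K$ moves, the following hold between iterations of the loop in* Stage.

*(a) The distance conditions are satisfied. Every wide arc is residual and is not downhill.*

*(b) No arc becomes an exit of $i$ during a period of $i$. A closed node has no exit, and its children in the out-tree are closed.*

*(c) The eligible arcs form an acyclic graph that contains every arc $(i,p(i))$ of $T$.*

*(d) The total load is at most $\delta$. Every node with load is a root with label less than $H$.*

**Proof:** We use induction on the iterations. The statements hold initially, and an update preserves them.

No eligible arc leads to a higher label. By (c), no push does either. Hence a push preserves condition (ii), and the residual capacity of a pair does not increase while the pair is downhill. By (d), a move changes each residual capacity by at most $\delta$. In $K$ moves a wide arc therefore loses at most $K\delta=\Delta/2$, and it remains residual.

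During a period of $i$, the label of $i$ is fixed and other labels can only rise. So no pair $(i,j)$ becomes downhill, and no downhill pair becomes residual. A wide arc $(i,j)$ could become neutral only if it had been downhill, which (a) excludes. Thus $i$ gains no exit. A node is closed only when it has no exit and all its out-tree children are closed. The nodes of a cluster are reopened together. This proves (b).

Suppose that cluster $C$ is relabeled. Its center has no exit, and the children of the center in the out-tree are closed. By (b), all other nodes of $C$ are closed and have no exit. So no admissible arc and no neutral wide arc leaves $C$. Raising the labels of $C$ by one therefore preserves (ii) and makes no wide arc downhill. The sink is never relabeled, and (iii) follows from (c). This proves (a).

A cycle of eligible arcs contains no downhill arc. It thus consists of wide arcs and lies within one cluster. Inside a cluster, an eligible arc that leaves an open node enters an open node. The nodes of the cycle are therefore all open or all closed. The cycle would then lie in the out-tree or in the in-tree, which is impossible. In particular, a merger joins two different branches.

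Only roots are closed by the algorithm. Hence, within an epoch, an arc of $T$ can lose its eligibility in just three ways: it is saturated, it is an out-tree arc whose head is being closed, or one of its ends is relabeled. In each case it is deleted from $T$. This proves (c).

Load is released only when there is none. A move leaves load only at the root where it ends and at the tails of split arcs, which become roots. Load reaches label $H$ only through a relabel, and is then turned into reserve. This proves (d). ■

The proof also shows that $r(i,j)\le\rho(i,j)$ for every downhill pair. The next lemma removes the hypothesis of Lemma 4.1.

**Lemma 4.2** *Every epoch starts with $c\ge\Psi$ and has at most $K$ moves.*

**Proof:** The first epoch starts with $c=\Psi=0$. Every later epoch starts with $c\ge\Psi$, by the test in Move.

Consider an epoch that starts with values $c_0$ and $\Psi_0$, and suppose that its first $K$ moves cause no update. Let $\Psi_\tau$ be the value of $\Psi$ at the end of its $\tau$-th move.

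**Claim 4.1** $\displaystyle\frac1K\sum_{\tau=1}^K\Psi_\tau\le\Psi_0+3m.$

**Proof:** Let $(i,j)$ be downhill at the start of the epoch, with record $\rho_0$. Let $h$ be the number of the $K$ moves that send flow from $j$ to $i$. Throughout these $K$ moves, $r(i,j)\le\rho_0+h\delta$. Every record of the pair obeys the same bound. Since $h\delta=h\Delta/(2K)$, it follows from (2) that the pair contributes at most $(1+h/K)\varphi(\rho_0)$ to any $\Psi_\tau$.

At the end of each of those $h$ moves we have $d(j)\ge d(i)$, so the pair contributes nothing. Its total contribution is thus at most
$$(K-h)\Big(1+\frac hK\Big)\varphi(\rho_0)\le K\varphi(\rho_0).$$

Now let $(i,j)$ be a pair that is not downhill at the start but becomes downhill later. Then $i\neq t$, and by Lemma 4.1(a) the pair is not wide. So its residual capacity was less than $\Delta$ at the start, and its records are less than $3\Delta/2$. It contributes at most $\varphi(3\Delta/2)=3$. At most $m$ pairs are downhill at any one time, and the claim follows. ■

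Since no update was made, $c_0+\tau<\Psi_\tau+8m$ for $\tau=1,\dots,K$. Averaging over $\tau$ gives
$$c_0+16m<\Psi_0+11m\le c_0+11m,$$
a contradiction. ■

### 4.2 The number of moves

**Lemma 4.3** *A stage terminates after at most $256\kappa mH$ moves and $O(\kappa H)$ updates.*

**Proof:** Consider any initial part of the stage, with $M$ moves and $R$ updates. The counter $c$ is never negative, so $R\le1+M/(8m)$. Each node has at most $H+R$ periods.

We first count mergers. Fix a period of $i$. While $i$ is open, its set of eligible arcs only shrinks, by Lemma 4.1(b) and because no node of its cluster is reopened.

We check that an arc $(i,j)$ deleted from $T$ during this time is no longer eligible. This is clear if the arc was saturated or $j$ was closed. Otherwise $j$ lies in another cluster, which was relabeled. If $(i,j)$ was neutral, it now leads to a higher label. If it was admissible, it is now neutral and is not wide.

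So $i$ merges at most $\deg(i)$ times while it is open. Once closed it merges at most once, since its in-tree arc then stays in $T$ until the period ends. As $\sum_{i\ne t}(\deg(i)+1)\le3m$, there are at most $3m(H+R)$ mergers.

We next count releases. Every release except the latest is of one of three kinds.

1. It releases less than $\delta$. It then exhausts the reserve of its node, which is not replenished at labels below $H$. This happens at most $n-1$ times.
2. Part of its load is turned back into reserve. Then some node reaches label $H$ before the next release. This happens at most $n-1$ times.
3. It brings $\delta$ units to $t$. This happens at most $F/\delta=128\kappa mH$ times.

Therefore
$$M\le3m(H+1)+\tfrac38M+128\kappa mH+2n\le\tfrac38M+138\kappa mH,$$
which gives $M\le256\kappa mH$ and $R\le1+32\kappa H$. Each node is closed at most once per period and relabeled at most $H$ times, so the stage terminates. ■

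### 4.3 The cut found by a stage

**Lemma 4.4** *At the end of a stage, every admissible arc has residual capacity at most $\kappa\Delta$.*

**Proof:** Consider the start of the last epoch. An admissible arc that was not downhill at that time is not wide, so its residual capacity is now less than $3\Delta/2$.

Suppose instead that it was downhill at that time, with record $\rho_0$. By (2) and Lemmas 4.2 and 4.3, at that time
$$2^{\rho_0/\Delta}\le\Psi\le c\le256\kappa mH\le128\kappa n^3 .$$
The arc has since gained at most $\Delta/2$. Its residual capacity is therefore at most
$$(7.5+\log_2\kappa+3\log_2 n)\,\Delta .$$
This is at most $\kappa\Delta$, because $\log_2\kappa\le\kappa/2$ and $7.5+3\log_2n\le\kappa/2$. ■

**Lemma 4.5** *At the end of a stage, one of the sets $S_k=\{i:d(i)\ge k\}$, $1\le k\le H$, satisfies $\mathrm{cap}(S_k)-v(\mathbf x)\le F/2$.*

**Proof:** All excess is at label $H$, so the second sum in (1) is zero for every $S_k$. By condition (ii), each residual arc leaving $S_k$ goes from label $k$ to label $k-1$. Let $a_k$ be the number of these arcs.

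Since $\sum_k a_k\le m$, some $a_k$ is at most $m/H$. Let $n_k$ be the number of nodes of label $k$. Some $k$ has $n_k+n_{k-1}\le2n/H$, and for that $k$ we have $a_k\le n_kn_{k-1}\le(n/H)^2$.

If $\Lambda=m^{1/2}$, the first bound is at most $\Lambda$. If $\Lambda=n^{2/3}$, the second one is. By (1) and Lemma 4.4, the corresponding set has $\mathrm{cap}(S_k)-v(\mathbf x)\le\Lambda\kappa\Delta\le F/2$. ■

### 4.4 Implementation with dynamic trees

**Proof of Theorem 4.1:** We store $T$ in dynamic trees, with value $r(i,p(i))$ on the arc $(i,p(i))$.

To move $q$ units from $i$, we find the first arc $(k,p(k))$ above $i$ with residual capacity $r\le q$. If there is none, we subtract $q$ along the whole path. Otherwise we cut that arc, subtract $q$ along the path from $i$ to $k$, leave $q-r$ units at $k$, and continue from the former parent of $k$ with $r$ units. A move thus takes $O(\log n)$ time plus $O(\log n)$ per split. There are no more splits than mergers.

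The eligible arcs of an open node only disappear during a period, so one scan of its arc list per period finds them all. Closing a node takes $O(\log n)$ time. Relabeling a cluster, including the changes to the records and to $\Psi$, takes $O(\deg(i)\log n)$ time for each of its nodes $i$. An update takes $O(m+n\log n)$ time. The nodes with load and the nodes with reserve are kept in lists. By Lemma 4.3, a stage takes
$$O(\kappa mH\log n)=O(\Lambda m\log^2n)$$
time.

The initial gap is at most $B$, and by Lemma 4.5 each stage halves the bound on the gap. There are $O(\log B)$ stages. All flows are multiples of $1/(128\kappa mH)$, and $\Psi$ is polynomially bounded. So the numbers used are only $O(\log n)$ bits longer than the data.

The last stage has $F=1$. It yields a cut with $\mathrm{cap}(S)\le v(\mathbf x)+1/2$, which is minimum because cut capacities are integers.

To round $\mathbf x$, add a node $s$. For each $i\ne t$, add an arc $(s,i)$ with flow $b(i)$ and an arc $(i,s)$ with flow $e(i)$. Add also an arc $(t,s)$ with flow $v(\mathbf x)$ and cost $-1$. All other costs are zero. Rounding this circulation gives an integral preflow of value at least $v(\mathbf x)$. Its gap is an integer that is at most $1/2$, so it is maximum. ■

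For a maximum $s$-$t$ flow problem with integer capacities at most $U$ we may take $B\le nU$. Two runs, as in [10, Section 2], give a maximum flow in $O(\Lambda m\log^2n\log(nU))$ time.

## 5 A linear number of mergers for basic preflows

The NA algorithm deletes arcs from $T$ whose flow is strictly between its bounds. In this section we return to the pseudoflow algorithm of [10], which never does so.

That algorithm keeps a *basic* preflow: every arc outside $T$ is empty or saturated, and only roots have excess. It starts from $\mathbf x=0$ and $T=\emptyset$, with label 1 at every node other than $t$. A merger selects a root $i$ with positive excess and an admissible arc $(j,j')\notin T$, where $j$ is joined to $i$ by a neutral path of $T$. It makes $j$ the root of its branch and attaches $j$ to $j'$. It then applies $\mathsf{Push}$ to each arc of the path from $i$ to the root of $j'$. A saturated arc leaves $T$, and its tail becomes a root.

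We make one change: the merger arc may also be a neutral residual arc into another branch.

**Theorem 5.1** *For arbitrary real supplies and capacities, some sequence of at most $m+n-1$ calls to $\mathsf{Push}$ takes the zero preflow to a maximum preflow. The pseudoflow algorithm with neutral merger arcs can reach a maximum preflow from its initial basis in at most $m+n-1$ mergers, with no relabels. Both sequences can be found with $O(m)$ maximum flow computations.*

The difficulty is that $\mathsf{Push}$ sends all it can, so a known optimal flow cannot simply be copied. We use an optimal flow of a special form.

### 5.1 Nested flows

Let $\mathbf f$ be a vector of arc flows that respects the capacities, some of which may be infinite. Suppose we have a linear order of the nodes and a rooted tree on them. Each nonroot node is joined to its parent either by an arc of positive flow, called its *link*, or by nothing. In the second case the node must precede its parent. We call $\mathbf f$ *nested* with respect to this order and tree if

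(a) every arc of positive flow goes forward in the order;

(b) every arc of positive flow that is not a link is saturated;

(c) every node forms, together with its descendants, an interval of the order.

**Lemma 5.1** *Let $\mathbf f$ respect the capacities, and let $z$ be any node. There is a nested vector, with $z$ as the root of its tree, that has the same net outflow as $\mathbf f$ at every node.*

**Proof:** We use induction on the number of nodes plus the number of arcs. The case of one node is trivial. If no arc is incident with $z$, apply the lemma to the other nodes with any root. Make that root a child of $z$, and put $z$ last.

Otherwise let $(p,q)$ be an arc incident with $z$. Among the vectors that respect the capacities and have the given net outflows, take one that minimizes the flow on $(p,q)$. If that flow is zero, delete the arc and apply induction.

If the flow is positive, let $P$ be the set of nodes reachable from $p$ by residual arcs without using $(p,q)$. By minimality, $q\notin P$. All other arcs leaving $P$ are saturated, and all arcs entering $P$ are empty.

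Apply the lemma to the subnetwork induced by $P$ with root $p$, and to the subnetwork induced by the remaining nodes with root $q$. Place $P$ first in the order. Join the two trees by the link $(p,q)$, with $z$ as the root. Properties (a) and (b) hold on each side and across the cut. The subtree of any node other than $z$ is a subtree of one of the two trees, so (c) holds. ■

Each minimization is one maximum flow computation, and each removes an arc from further consideration.

### 5.2 The sequence of pushes

**Proof of Theorem 5.1:** Take a maximum preflow and a minimum $t$-cut $(S,\bar S)$. By (1), the arcs from $S$ to $\bar S$ are saturated, the arcs from $\bar S$ to $S$ are empty, and all excess lies in $S$. Add a node $z$. For each $i\in S$, add an arc $(i,z)$ of infinite capacity with flow $e(i)$.

Apply Lemma 5.1 to the subnetwork on $S\cup\{z\}$ with root $z$, and to the subnetwork on $\bar S$ with root $t$. Place the first order before the second. The resulting vector $\mathbf f$ satisfies (a)–(c), sends the maximum amount to $t$, and leaves no excess outside $z$ and $t$. In this proof, parents and children refer to these two trees.

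Starting from zero flow, we call Visit$(z)$ and then Visit$(t)$.

```
procedure Visit(v)
begin
1  for (each child w that precedes v, in order) do Visit(w);
2  for (each arc (v,w) with f(v,w) > 0 that is not a link) do Push(v,w);
3  for (each child w that follows v, in order) do
      Push(v,w);  Visit(w);
   end for
4  if (v has a link and e(v) > 0) then Push(v, parent of v);
end
```

If $v$ follows its parent, its link is directed from the parent to $v$. The push in step 4 then goes backward along the link, and we call it a *return*. All other pushes are *forward*. No arc leaves $z$ or $t$, so these two nodes only execute step 1.

We claim that step 2 gives each of its arcs the flow prescribed by $\mathbf f$, and that Visit$(v)$ ends with the prescribed flow on the link of $v$. The proof is by induction over the run.

By (c), the nodes execute step 2 in the linear order. Consider the moment when a node $v\ne z,t$ begins step 2. By (a) and induction, every arc entering $v$ has its prescribed flow, except that a link from the parent of $v$ may have a surplus $\sigma\ge0$. Put $\sigma=0$ if there is no such link. No flow has left $v$, so $e(v)$ equals $\sigma$ plus the prescribed outflow of $v$.

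Each push in step 2 therefore saturates its arc, as (b) prescribes. Each push in step 3 sends at least the prescribed amount, and the call that follows it returns the surplus.

At step 4, suppose first that the link leaves $v$. Then $e(v)$ is its prescribed flow, and all of it is sent. If the link enters $v$, then $e(v)=\sigma$, which is less than the flow on the link. So the return, if there is one, sends exactly $\sigma$ and is nonsaturating. If $v$ has no link, then $e(v)=0$. This proves the claim.

The run thus ends with $\mathbf f$. Each arc is pushed forward at most once, and there are at most $n-1$ returns. A push into $z$ is the last operation that involves its tail, so these pushes can be omitted. This proves the first statement.

For the second statement, call a return *internal* if the forward push on its link was nonsaturating. After a return into $v$, the next push of the run leaves $v$. The run therefore splits into *groups*, each a path of zero or more internal returns followed by one other push. Omit the groups that end at $z$. No later push involves their other nodes, so the remaining pushes and the flow into $t$ are unaffected.

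We show by induction that each remaining group is one merger, and that $T$ consists of the arcs whose flow is strictly between its bounds. The first node of a group has positive excess, so it is a root of $T$. The internal returns are nonsaturating pushes along arcs of $T$. The last push $(v,w)$ is on an arc outside $T$, which is neutral or is an admissible arc into $t$.

It remains to check that $w$ is the root of another branch. A node stops being a root of $T$ only by sending flow. If $(v,w)$ is forward, then $w$ has not begun step 2 and has never sent flow. If $(v,w)$ is a return, then the last flow sent by $w$ saturated this link, which made $w$ a root. In both cases $w$ is a root different from the first node of the group. The merger on $(v,w)$ therefore performs exactly the pushes of the group, and it keeps $(v,w)$ in $T$ exactly when the last push is nonsaturating. ■

The bound is within $n-1$ of the best possible. A merger puts flow on at most one previously unused arc, and some networks need flow on all $m$ arcs. An example is a bipartite graph of unit arcs in which each left node has supply equal to its degree, and each right node has an arc to $t$ of capacity equal to its in-degree.

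## 6 Lower bounds without neutral arcs

A *downhill algorithm* starts from the zero preflow and keeps labels in $\{0,\dots,n\}$ that satisfy conditions (i) and (ii). Each step either raises some labels or sends any amount up to $\min\{e(i),r(i,j)\}$ on an admissible arc $(i,j)$. Its choices may depend on full knowledge of the network.

This class contains the minimum cut phase of the preflow-push algorithm under every selection rule, with or without excess scaling, dynamic trees, global relabeling and gap relabeling. Cheriyan and Maheshwari [4] proved lower bounds on the number of pushes for particular selection rules. We bound instead the *relabeling work*, which charges $\deg(i)$ for each change of $d(i)$. This is the cost of the scan of the arc list that accompanies a relabel in [7, 10].

For $1\le h\le k$, define the network $N(k,h)$ as follows. The only supply is $b(s)=k$. Writing $v_0=t$, for each $j=1,\dots,k$ there are

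- an arc $(s,v_j)$ of capacity 1 and an arc $(v_j,v_{j-1})$;
- a triangle of arcs $(s,w_j)$, $(w_j,w'_j)$, $(w'_j,s)$;
- arcs $(y_l,v_j)$ and $(y_l,w_j)$ for $l=1,\dots,h$.

Thus $n=3k+h+2$ and $m=5k+2hk$. All arcs other than the $(s,v_j)$ have capacity $n^3$. The maximum preflow value is $k$.

**Theorem 6.1** *On $N(k,h)$, a downhill algorithm makes $\Omega(n^2)$ label changes and does $\Omega(nm)$ relabeling work in each of the following cases.*

*(a) It starts with exact distances to $t$ as labels, and it finds a maximum preflow.*

*(b) It starts with labels at most 1, raises a label by one at a time, never has more than one unit of excess outside $s$ and $t$, and brings at least $k/2$ units to $t$.*

**Proof:** A push of $q$ units lowers $\sum_{i\ne t}e(i)d(i)$ by $q$. The initial value of this sum and all its increases total at most $kn^2$. So fewer than $n^3$ units are pushed in all, and no arc of capacity $n^3$ is ever saturated. The arcs leaving the nodes $y_l$ never carry flow.

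(a) Initially $d(v_j)=j$, and by condition (ii) this label can never rise. A maximum preflow uses every arc $(s,v_j)$, so $d(s)$ takes each of the values $2,\dots,k+1$. The triangles force
$$d(s)-1\le d(w_j)\le d(s)+2$$
at all times. Each of the $k$ nodes $w_j$ therefore takes at least $k/4$ different labels, and each has degree greater than $h$.

(b) We show by induction on $j$ that $d(v_j)\ge j$ once the flow on $(v_j,v_{j-1})$ has exceeded $j-1$. This is clear for $j=1$.

For $j>1$, consider the first push after which that flow exceeds $j-1$. Node $v_{j-1}$ then has excess at most 1, so the flow on $(v_{j-1},v_{j-2})$ exceeds $j-2$. By induction $d(v_{j-1})\ge j-1$. Since the push is on an admissible arc, $d(v_j)\ge j$.

When $k/2$ units have reached $t$, the flow on $(v_j,v_{j-1})$ is at least $k/2-(j-1)$. This exceeds $j-1$ for all $j\le k/4$. Each such node $v_j$ has been relabeled at least $j-1$ times and has degree greater than $h$.

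In both cases there are $\Omega(k^2)$ label changes and $\Omega(hk^2)$ relabeling work. ■

The two parts correspond to two features of the NA algorithm. Part (a) shows the cost of starting from exact distances. Part (b) shows that flat initial labels do not help by themselves when flow moves in small portions, because successive portions can cross a long path of admissible arcs only by building a slope along it. The NA algorithm sends them across the same path on neutral arcs.

## 7 Conclusions

Neutral merger arcs allow a preflow algorithm with ordinary distance labels to run in $O(\Lambda m\log^2n\log B)$ time on integer data. They also allow the pseudoflow algorithm to reach an optimum from its initial basis in at most $m+n-1$ mergers.

The first result gives up basic preflows, and the second uses an expensive selection rule. We leave open whether a selection rule as simple as that of the NA algorithm can keep every preflow basic and still run polynomially faster than $O(nm)$. We have not tested the NA algorithm in practice, and we have not tried to optimize its logarithmic factors.
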